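\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mi}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Smallest mutual incoherence of sums of\\
Kronecker products with many factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest mutual incoherence of a sum of $M$ Kronecker products
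of $N$ real $m\times n$ matrices, for fixed $n>m\geq2$ and $N\to\infty$.
A single product cannot go below the Welch bound $w$ of its factors. For
$n^2\leq M=o(\log N)$ we show that the smallest incoherence tends to exactly
$w^2$, and that for fixed $k$ the smallest $k$-restricted isometry constant
tends to $(k-1)w^2$. The smallest incoherence tends to zero if and only if
$M/\log N\to\infty$. It is of order $M^{-1/2}$ when $M$ lies between two
fixed positive powers of $N$.
\end{abstract}

\section{Introduction}
This paper is concerned with underdetermined linear systems $Ax=b$ whose
matrix is a sum of Kronecker products,
\begin{equation}\label{sum}
A=\sum_{j=1}^M A_1^j\otimes A_2^j\otimes\cdots\otimes A_N^j,
\qquad A_i^j\in\R^{m,n}.
\end{equation}
The sizes $n>m\geq2$ are fixed throughout, and $N$ is large. Let $\Mi(A)$ be
the \emph{mutual incoherence} (or coherence) of $A$, computed after
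normalizing the columns. A solution with fewer than $(1+1/\Mi(A))/2$ nonzero
entries is the sparsest one, and $\ell_1$-minimization in the normalized
system finds it \cite{DE}. We ask how small $\Mi(A)$ can be made with $M$
summands.

Jokar and Mehrmann \cite[Section 3]{JM} proved that the incoherence of one
Kronecker product is the largest incoherence of its factors. It is therefore
at least the Welch bound \cite{Wel}
\[
w:=\sqrt{\frac{n-m}{m(n-1)}}.
\]
For sums they gave an upper bound \cite[Section 4]{JM}, which is never smaller
than $w$, see Remark~\ref{rem:JM}. Later work has refined the restricted
isometry estimates for a single product \cite{DB,HJ} and has used sums of
products as dictionaries \cite{DCL,GSSB}. For the incoherence of \eqref{sum},
the only earlier lower bounds that we know are direct applications of general
bounds such as Welch's. For instance, the $n^s$ columns obtained by varying
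$s$ of the $N$ column indices span at most $Mm^s$ dimensions. This gives a
bound of order $M^{-\gamma}$ with $\gamma=\log n/(2\log(n/m))>1/2$.

Let $\mu(M,N)$ be the infimum of $\Mi(A)$ over the matrices \eqref{sum}
without zero columns. We prove the following for $N\to\infty$.
\begin{itemize}
\item If $n^2\leq M=o(\log N)$, then $\mu(M,N)\to w^2$. Thus a bounded number
of summands squares the Welch bound, and further summands give no asymptotic
gain until there are of the order of $\log N$ of them.
\item We have $\mu(M,N)\to0$ if and only if $M/\log N\to\infty$.
\item If $N^a\leq M\leq N^b$ with fixed $0<a\leq b$, then $\mu(M,N)$ is of
order $M^{-1/2}$. More generally, $\mu(M,N)=M^{-1/2+o(1)}$ whenever
$\log M/\log\log N\to\infty$ and $\log M=o(N)$.
\end{itemize}
In the first range we also find the limit of the best restricted isometry
constant of each fixed order.

The lower bounds are the main part of the work, because the summands in
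\eqref{sum} may nearly cancel and the columns may have very different norms.
We deal with this by an entropy argument. It adapts the method of measuring
and conditioning of Brand\~ao and Harrow \cite{BH}, which in turn builds on
\cite{RT}. The tools are collected in Section~\ref{sec:not}, the lower bounds
are proved in Section~\ref{sec:low}, and the constructions and consequences
follow in Section~\ref{sec:up}.

\section{Notation and preliminaries}\label{sec:not}
We write $[n]=\{1,\ldots,n\}$, and logarithms are natural. The letters $c,C$
denote positive constants that depend only on $m,n$ and may change from line
to line. Inner products are linear in the second argument, $\preceq$ is the
semidefinite order, and $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ are the Frobenius
norm and the trace norm.

\begin{definition}
Let $A$ have no zero column, and let $\hat A$ be the matrix of its normalized
columns $v_y$. Then $\Mi(A):=\max_{x\neq y}|\ip{v_x}{v_y}|$. The
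\emph{$k$-restricted isometry constant} $\delta_k(A)$ is the maximum of
$|\,\|\hat Au\|_2^2-1|$ over unit vectors $u$ with at most $k$ nonzero entries.

We denote by $\KK(M,N)$ the set of matrices \eqref{sum} without zero columns,
and by $\mu(M,N)$ and $\delta_k(M,N)$ the infima of $\Mi(A)$ and $\delta_k(A)$
over this set.
\end{definition}

Zero summands are allowed, so both infima are nonincreasing in $M$.

\begin{lemma}[\cite{Wel,BF}]\label{lem:welch}
For unit vectors $f_1,\ldots,f_n\in\CC^m$, the average of $|\ip{f_p}{f_q}|^2$
over $p\neq q$ is at least $w^2$. Equality holds for some unit vectors in
$\R^m$, namely for any unit norm tight frame.
\end{lemma}

We need a variant of the higher order Welch bounds in which a trace takes the
place of the dimension. The proof is the usual one by symmetric tensors, see
\cite{DHC}.

\begin{lemma}\label{lem:test}
Let $u_1,\ldots,u_D$ be unit vectors with $|\ip{u_p}{u_q}|\leq\mu$ for
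$p\neq q$. If $0\preceq T\preceq I$ and $\tr T\leq M$, then for every integer
$r\geq1$,
\[
\Big(\frac1D\sum_{p=1}^D\ip{u_p}{Tu_p}\Big)^{2r}
\leq\binom{M+r-1}{r}\Big(\mu^{2r}+\frac1D\Big).
\]
\end{lemma}
\begin{proof}
Put $G=D^{-1}\sum_p(u_pu_p^*)^{\otimes r}$, so that
$\|G\|_F^2\leq\mu^{2r}+1/D$. Let $P$ be the orthogonal projector onto the
symmetric tensors. By convexity and the Cauchy--Schwarz inequality, the left
side is at most
\[
\big(\tr(GPT^{\otimes r})\big)^2\leq\|G\|_F^2\,\tr\big(P(T^2)^{\otimes r}\big).
\]
The last trace is the average, over all permutations of $[r]$, of the product
of $\tr T^{2\ell}$ over the cycle lengths $\ell$. Each factor is at most $M$.
Replacing each by $M$ gives the value for $T=I_M$, which is
$\binom{M+r-1}{r}$.
\end{proof}

We next recall the von Neumann entropy, see \cite{Wil}. A \emph{state} is a
positive semidefinite matrix of trace one. For a state $\rho$ on a tensor
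product of finite-dimensional systems $P,Q,R$, the marginals
$\rho_P,\rho_{PQ},\ldots$ are its partial traces. One defines
$\Ent(P)=-\tr(\rho_P\log\rho_P)$ and
\[
\Ent(P|Q)=\Ent(PQ)-\Ent(Q),\qquad \Inf(P:Q|R)=\Ent(P|R)-\Ent(P|QR),
\]
and writes $\Inf(P:Q)$ if $R$ is absent. The usual chain rules follow from
these definitions. A random variable is a system with respect to which $\rho$
is block diagonal, and conditioning on it amounts to averaging over its
values. A \emph{measurement} of $P$ is a family of matrices $E_s\succeq0$ with
sum $I$. It replaces $P$ by a random variable, and $\rho_{PQ}$ by the block
diagonal state with blocks $\tr_P((E_s\otimes I)\rho_{PQ})$.

\begin{lemma}[\cite{Wil,Win}]\label{lem:ent}
The following statements hold.
\begin{enumerate}
\item[(a)] $0\leq1-\lambda_{\max}(\rho_P)\leq\Ent(P)\leq\log\rank\rho_P$.
\item[(b)] $\Ent(P|QR)\leq\Ent(P|R)$, and measuring $P$ does not increase
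$\Inf(P:Q|R)$.
\item[(c)] With $\Delta=\rho_{PQ}-\rho_P\otimes\rho_Q$,
\[
\tfrac12\|\Delta\|_{\tr}^2\leq\Inf(P:Q)\leq2(1+\log\dim P)\|\Delta\|_{\tr}^{1/2}.
\]
\item[(d)] If $\rho$ is a state, $\phi$ is a unit vector and
$0\preceq F\preceq I$, then
$|\tr(\rho F)-\ip{\phi}{F\phi}|\leq(1-\ip{\phi}{\rho\phi})^{1/2}$.
\end{enumerate}
\end{lemma}
The first inequality in (c) is Pinsker's. The second follows from the
Alicki--Fannes--Winter inequality \cite[Lemma 2]{Win}, applied to $\rho_{PQ}$
and $\rho_P\otimes\rho_Q$, because the binary entropy of $x$ is at most
$2\sqrt{x(1-x)}$. Note that it does not involve $\dim Q$.

\section{Lower bounds for sums of Kronecker products}\label{sec:low}
In this section $M\geq2$ and $A\in\KK(M,N)$. We call the elements of $[N]$
\emph{sites} and index the normalized columns $v_y$ of $A$ by $y\in[n]^N$. For
$R\subseteq[N]$ let $H_R=\bigotimes_{i\in R}\CC^m$, and let
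$V_R(y_R)\subseteq H_R$ be the span of the $M$ vectors
$\bigotimes_{i\in R}A_i^je_{y_i}$. The only property of $A$ that we use is
\begin{equation}\label{cut}
v_y\in V_R(y_R)\otimes H_{R^c},\qquad\dim V_R(y_R)\leq M.
\end{equation}
Our aim is to find a matrix $T$ for Lemma~\ref{lem:test}. We first show that,
after some sites have been measured, a typical column looks on a small set of
further sites like a column of a single Kronecker product.

Fix a measurement $E_1,\ldots,E_{m^2}$ that is a basis of $\CC^{m,m}$. One is
obtained from any basis of positive semidefinite matrices by multiplying on
both sides with the inverse square root of their sum. Choose $Y\in[n]^N$
uniformly at random, and let the systems $Q_1,\ldots,Q_N$ be in the state
$v_Yv_Y^*$. Let $Z_i$ be the outcome of measuring $Q_i$, and put
$X_i=(Y_i,Z_i)$. Measuring one site does not change the joint state of $Y$ and
the other sites. Hence an entropy is unambiguous as long as it does not involve
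both $Q_i$ and $Z_i$ for the same $i$.

For disjoint sets $K,U$, let $\rho_U(y,z)$ be the state of $Q_U$ given $Y=y$
and $Z_K=z$. With $E_z=\bigotimes_{i\in K}E_{z_i}$, this means that
\begin{equation}\label{cond}
\PP(Z_K=z\,|\,Y=y)\,\tr\big(\rho_U(y,z)F\big)
=\ip{v_y}{(E_z\otimes F\otimes I)v_y}
\end{equation}
for all matrices $F$ on $H_U$. By \eqref{cut} and Lemma~\ref{lem:ent}(a),(b),
every function $\Xi$ of $(Y,Z_{R^c})$ satisfies
\begin{equation}\label{info}
\Inf(Z_R:\Xi|Y_R)\leq\Inf(Q_R:\Xi|Y_R)\leq\Ent(Q_R|Y_R)\leq\log M.
\end{equation}

\begin{lemma}\label{lem:site}
If $N\geq\max\{2,\log M\}$, then there is a set $K$ with $|K|<N/2$ such that
\[
\frac1{|K^c|}\sum_{i\notin K}\Ent(Q_i|X_KY_i)\leq C\Big(\frac{\log M}N\Big)^{1/4}.
\]
\end{lemma}
\begin{proof}
Order the sites uniformly at random. Let $J$ consist of the first
$h=\lfloor N/2\rfloor$ sites and $B$ of the others. Choose $i\in J$ uniformly,
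and let $K$ be the set of its predecessors. In this proof, $\EE$ refers to
these choices. We estimate the two terms in
\begin{equation}\label{split}
\Ent(Q_i|X_KY_i)=\Inf(Q_i:Y_BQ_B|X_KY_i)+\Ent(Q_i|Y_BQ_BX_KY_i).
\end{equation}

Since $Y_J$ and $Y_B$ are independent, \eqref{info} gives
\[
\Inf(X_J:Y_BQ_B)=\Inf(Z_J:Y_B|Y_J)+\Inf(X_J:Q_B|Y_B)\leq2\log M.
\]
Expanding the left side by the chain rule and dropping the nonnegative terms
$\Inf(Y_i:Y_BQ_B|X_K)$, we obtain
\begin{equation}\label{chain}
\EE\,\Inf(Z_i:Y_BQ_B|X_KY_i)\leq\frac{2\log M}h.
\end{equation}
Now condition on a value of $(X_K,Y_i)$. Let $\Delta$ be the difference between
the joint state of $Q_i$ and $Y_BQ_B$ and the product of its two marginals.
After $Q_i$ is measured, the corresponding difference is block diagonal with
blocks $\Delta_s=\tr_{Q_i}((E_s\otimes I)\Delta)$. If $(E_s')$ is the basis
dual to $(E_s)$, then $\Delta=\sum_sE_s'\otimes\Delta_s$, and so
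$\|\Delta\|_{\tr}\leq C\sum_s\|\Delta_s\|_{\tr}$. Both inequalities of
Lemma~\ref{lem:ent}(c) together show that, in this conditional state,
\[
\Inf(Q_i:Y_BQ_B)\leq C\,\Inf(Z_i:Y_BQ_B)^{1/4}.
\]
By \eqref{chain} and Jensen's inequality, the first term in \eqref{split} has
expectation at most $C(\log M/N)^{1/4}$.

For the second term put $B'=B\cup\{i\}$. The chain rule,
Lemma~\ref{lem:ent}(b) and \eqref{info} give
\[
\sum_{l\in B'}\Ent(Q_l|Q_{B'\setminus\{l\}}Y_{B'}X_K)
\leq\Ent(Q_{B'}|Y_{B'}X_K)\leq\log M.
\]
Given $K$ and $B'$, the site $i$ is uniform in $B'$. So the second term has
expectation at most $2\log M/N\leq2(\log M/N)^{1/4}$. Finally, given $K$ alone,
$i$ is uniform in $K^c$, and hence some $K$ has the required property.
\end{proof}

\begin{lemma}\label{lem:block}
There is a constant $c_0=c_0(m,n)\in(0,1/8]$ with the following property. If
\begin{equation}\label{defL}
L:=\big\lfloor c_0(N/\log M)^{1/8}\big\rfloor\geq1,
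\end{equation}
then there are a set $K$, at least $N/(16L)$ disjoint sets $U\subseteq K^c$ of
size $L$, called \emph{blocks}, and unit vectors $\phi_i(\xi,p)\in\CC^m$ for
$i\notin K$, $\xi\in([n]\times[m^2])^K$, $p\in[n]$, such that the following
holds. Put $\phi_U(\xi,x)=\bigotimes_{i\in U}\phi_i(\xi,x_i)$. Then for every
block $U$,
\begin{enumerate}
\item[(a)] $\EE\,\ip{\phi_U(X_K,Y_U)}{\rho_U(Y,Z_K)\,\phi_U(X_K,Y_U)}\geq1-1/L$,
\item[(b)] the law of $(X_K,Y_U)$ has total variation distance at most $1/L$
from the product of its two marginals.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\varepsilon=(\log M/N)^{1/8}$, so that $\varepsilon\leq c_0/L$, and take
$K$ from Lemma~\ref{lem:site}. By Markov's inequality, at least $N/4$ sites
$i\notin K$ satisfy $\Ent(Q_i|X_KY_i)\leq C\varepsilon^2$. Call them good.

Let $\phi_i(\xi,p)$ be a unit eigenvector for the largest eigenvalue of the
state of $Q_i$ given $X_K=\xi$ and $Y_i=p$. It is arbitrary if this event has
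probability zero. Let $P_i$ be the orthogonal projector onto
$\phi_i(X_K,Y_i)$. For good $i$, Lemma~\ref{lem:ent}(a) gives
\[
\EE\tr\big(\rho_{\{i\}}(Y,Z_K)(I-P_i)\big)\leq C\varepsilon^2.
\]
Commuting projectors satisfy $I-\prod_iP_i\preceq\sum_i(I-P_i)$. Hence for any
set $U$ of $L$ good sites, the expectation in (a) is at least
$1-CL\varepsilon^2\geq1-Cc_0^2/L$. This proves (a) if $c_0$ is small.

Since $L\leq N/4$, we can form at least $N/(8L)$ disjoint sets of this kind.
The variables $Y_U$ are independent of each other and of $Y_K$, so
\eqref{info} gives
\[
\sum_U\Inf(X_K:Y_U)\leq\Inf(X_K:Y_{K^c})=\Inf(Z_K:Y_{K^c}|Y_K)\leq\log M.
\]
At least half of the sets therefore have $\Inf(X_K:Y_U)\leq16L\varepsilon^8$.
We take these as blocks. By Pinsker's inequality, the distance in (b) is at
most $\sqrt{8L}\,\varepsilon^4\leq1/L$.
\end{proof}

For a block $U$ and $y\in[n]^U$, let $F_U(\xi,y)$ be the average of
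$\phi_U(\xi,x)\phi_U(\xi,x)^*$ over all $x\in[n]^U$ that differ from $y$ in
exactly one site. The next lemma is the point where $w^2$ enters.

\begin{lemma}\label{lem:F}
For every block $U$, the random matrices $\rho=\rho_U(Y,Z_K)$ and
$F=F_U(X_K,Y_U)$ satisfy
\begin{align}
\EE\tr(\rho F)&\geq w^2-2/\sqrt L,\label{lin}\\
\EE\tr\big(\rho\log(F+m^{-L}I)\big)&\geq-C_1,\label{logb}
\end{align}
where $C_1=\log(4/w^2)+38w^{-4}\log m$.
\end{lemma}
\begin{proof}
Put $\phi=\phi_U(X_K,Y_U)$ and
\[
g:=\ip{\phi}{F\phi}=\frac1L\sum_{i\in U}\frac1{n-1}\sum_{p\neq Y_i}
|\ip{\phi_i(X_K,p)}{\phi_i(X_K,Y_i)}|^2.
\]
If $X_K$ is held fixed and $Y_U$ is drawn uniformly, then $g$ is the mean of $L$
independent variables in $[0,1]$. By Lemma~\ref{lem:welch}, each has
expectation at least $w^2$. Chebyshev's inequality and
Lemma~\ref{lem:block}(b) show that under the true joint law
\begin{equation}\label{gb}
\EE g\geq w^2-\frac1L,\qquad\PP\Big(g<\frac{w^2}2\Big)\leq\frac2{w^4L}.
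\end{equation}
Now \eqref{lin} follows from Lemmas~\ref{lem:ent}(d) and~\ref{lem:block}(a).

To prove \eqref{logb}, note that $F\phi-g\phi=L^{-1}\sum_{i\in U}u_i$, where
$u_i$ arises from $\phi$ by replacing its $i$th factor with a vector of norm at
most one that is orthogonal to this factor. The $u_i$ are pairwise orthogonal,
so $\|F\phi-g\phi\|_2^2\leq1/L$. Let $\Pi$ be the spectral projector of $F$ for
$[0,w^2/4)$. If $g\geq w^2/2$, then $\|\Pi\phi\|_2^2\leq16/(w^4L)$. By
\eqref{gb}, $\EE\|\Pi\phi\|_2^2\leq18/(w^4L)$. Since
$\Pi\preceq2\|\Pi\phi\|_2^2\,\phi\phi^*+2(I-\phi\phi^*)$,
Lemma~\ref{lem:block}(a) gives $\EE\tr(\rho\Pi)\leq38/(w^4L)$. It remains to use
\[
\log(F+m^{-L}I)\succeq\log(w^2/4)\,I-(L\log m)\,\Pi.\qedhere
\]
\end{proof}

We can now prove that $A$ obeys the higher order Welch bounds of dimension $M$,
scaled by almost $w^2$.

\begin{theorem}\label{thm:low1}
Let $M\geq2$ and $A\in\KK(M,N)$, and suppose that the number $L$ in
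\eqref{defL} is at least $4/w^4$. Then for every integer $r\geq1$,
\begin{equation}\label{low1}
\Mi(A)^{2r}\geq\binom{M+r-1}{r}^{-1}\Big(w^2-\frac2{\sqrt L}\Big)^{2r}-\frac1L.
\end{equation}
\end{theorem}
\begin{proof}
We give the construction with two parameters $t\geq1$ and $\lambda\geq0$, which
are needed in the next theorem. Let $U_1,\ldots,U_t$ be distinct blocks with
union $W$. For $x\in[n]^N$ let $P_x$ be the orthogonal projector onto
$V_{W^c}(x_{W^c})\otimes H_W$, and define
\[
T_x=P_x\Big(\sum_zE_z\otimes\bigotimes_{s=1}^t
\big(\phi_{U_s}(\xi,x_{U_s})\phi_{U_s}(\xi,x_{U_s})^*+\lambda I\big)
\otimes I\Big)P_x,
\]
where $\xi=(x_K,z)$. The three parts of each term act on $K$, on $W$ and on the
remaining sites. The part on $W$ is positive semidefinite with trace
$\Lambda=(1+\lambda m^L)^t$. Since $\sum_zE_z=I$, it follows that
\[
0\preceq T_x\preceq\Lambda I,\qquad
\tr T_x=\Lambda\dim V_{W^c}(x_{W^c})\leq\Lambda M.
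\]

Call $x,y\in[n]^N$ \emph{neighbours} if they differ in exactly one site of each
$U_s$ and agree outside $W$. Every index has $(L(n-1))^t\geq L^t$ neighbours.
For neighbours we have $x_K=y_K$, and $P_xv_y=v_y$ by \eqref{cut}. For fixed
$y$, the parts $x_{U_s}$ of a random neighbour are independent. Hence, by
\eqref{cond}, the average of $\ip{v_y}{T_xv_y}$ over all ordered pairs of
neighbours is
\[
\alpha:=\EE\tr\Big(\rho_W(Y,Z_K)\bigotimes_{s=1}^t
\big(F_{U_s}(X_K,Y_{U_s})+\lambda I\big)\Big).
\]
For some $x$, the average over the neighbours $y$ of $x$ is at least $\alpha$.
Lemma~\ref{lem:test}, applied to these columns and to $T_x/\Lambda$, gives
\begin{equation}\label{master}
(\alpha/\Lambda)^{2r}\leq\binom{M+r-1}{r}\big(\Mi(A)^{2r}+L^{-t}\big).
\end{equation}
For $t=1$ and $\lambda=0$ we have $\Lambda=1$, and $\alpha\geq w^2-2/\sqrt L$ by
\eqref{lin}. This proves \eqref{low1}.
\end{proof}

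The bound \eqref{low1} is void for $M\geq L$. Using several blocks, we can allow
exponentially many summands. For $N>\log M$ we put
\[
\tau:=\frac{\log M}{\log(N/\log M)}.
\]

\begin{theorem}\label{thm:low2}
There are $c,C>0$, depending only on $m,n$, such that for $2\leq M\leq e^{cN}$,
\[
\mu(M,N)\geq c\,M^{-1/2}e^{-C\tau}.
\]
\end{theorem}
\begin{proof}
In \eqref{master} take $r=1$ and $\lambda=m^{-L}$, so that $\Lambda=2^t$.
Jensen's inequality gives $\tr(\rho F)\geq\exp\tr(\rho\log F)$ for every state
$\rho$ and positive definite $F$. The logarithm of a Kronecker product is the
Kronecker sum of the logarithms of its factors. So a second use of Jensen's
inequality and \eqref{logb} yield $\alpha\geq e^{-C_1t}$. With
$\kappa=e^{-2C_1}/4$ we obtain
\[
\Mi(A)^2\geq\kappa^t/M-L^{-t}\qquad\text{for }1\leq t\leq N/(16L).
\]
If $c$ is small, then $N/\log M$ is so large that
\[
L\geq\kappa^{-2},\qquad\log L\geq\tfrac1{16}\log(N/\log M),\qquad96L\log M\leq N.
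\]
Choose $t=\lceil2\log(2M)/\log L\rceil$. Then $t\leq6\log M\leq N/(16L)$, and
$L^{-t}=L^{-t/2}L^{-t/2}\leq\kappa^t/(2M)$. Thus $\Mi(A)^2\geq\kappa^t/(2M)$,
and the claim follows from $t\leq1+64\tau$.
\end{proof}

\begin{remark}
Since only \eqref{cut} was used, both theorems also hold for complex factors.
They remain true if each summand in \eqref{sum} is multiplied from the right by
its own arbitrary diagonal matrix of order $n^N$, as long as the sum has no zero
column.
\end{remark}

\section{Sums with small mutual incoherence}\label{sec:up}
In this section we show that the lower bounds are attained in the ranges stated
in the introduction. We first arrange that the Gram matrix of a sum is almost a
prescribed convex combination of the Gram matrices of its summands.

\begin{lemma}\label{lem:mix}
Let $\Phi\in\R^{m,n}$ have normalized columns. There are $c_1,C>0$, depending
only on $\Phi$, such that the following holds for $M\leq e^{c_1N}$. Let each
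$B_i^j$ arise from $\Phi$ by permuting columns and changing their signs, let
$G_i^j=(B_i^j)^{\rm T}B_i^j$, and let $\pi_1,\ldots,\pi_M\geq0$ have sum one.
Then
\[
\mu(M,N)\leq\max_{x\neq y}\Big|\sum_{j=1}^M\pi_j\prod_{i=1}^NG_i^j(x_i,y_i)\Big|
+Ce^{-c_1N}.
\]
\end{lemma}
\begin{proof}
Since $m\geq2$, there is an orthogonal matrix $O$ such that no column of $O\Phi$
is parallel to a column of $\Phi$. Let $\vartheta\in(0,1)$ bound the moduli of
the entries of $\Phi^{\rm T}O\Phi$, and put
$c_1=\frac18\min\{1,\log(1/\vartheta)\}$. A Hamming ball of radius $N/4$ in
$\{0,1\}^N$ has at most $2^Ne^{-N/8}$ points. So we can greedily choose words
$s^1,\ldots,s^M$ with pairwise distances at least $N/4$. Let
\[
A=\sum_{j=1}^M\sqrt{\pi_j}\,\bigotimes_{i=1}^NO^{s_i^j}B_i^j.
\]
The entries of $A^{\rm T}A-\sum_j\pi_j\bigotimes_iG_i^j$ come from pairs of
distinct summands and have modulus at most
$\eta:=M\vartheta^{N/4}\leq e^{-c_1N}$. In particular, $A$ has no zero column.
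If $g\leq1$ is the maximum in the statement, then
$\Mi(A)\leq(g+\eta)/(1-\eta)\leq g+C\eta$.
\end{proof}

\begin{theorem}\label{thm:up1}
If $M\geq n^2$, then $\mu(M,N)\leq w^2+Ce^{-cN}$.
\end{theorem}
\begin{proof}
We may assume that $M=n^2$ and that $N$ is large. Let the columns of $\Phi$
attain equality in Lemma~\ref{lem:welch}. After a uniformly random signed
permutation of the columns, the Gram matrix $G$ satisfies
\[
\EE\,G(p,q)=0,\qquad\EE\,G(p,q)^2=w^2\qquad(p<q).
\]
These are $n(n-1)$ linear conditions on the distribution. By Carath\'eodory's
theorem they also hold for a distribution $\pi$ on at most $n^2$ such matrices
$B^j$. Apply Lemma~\ref{lem:mix} with $B_i^j=B^j$. If $x$ and $y$ differ in one
site, the sum in that lemma is zero. If they differ in at least two sites $i,l$,
its modulus is at most $\EE|G(x_i,y_i)G(x_l,y_l)|\leq w^2$.
\end{proof}

For larger $M$ we choose the column signs from a sample space of small bias.
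The use of quadratic characters for this purpose is taken from \cite{AGHP}. The
idea of correcting almost independent signs to exactly independent ones appears
in \cite{AGM}.

\begin{theorem}\label{thm:up2}
There are $c,C>0$, depending only on $m,n$, such that for $2\leq M\leq e^{cN}$,
\[
\mu(M,N)\leq C\nu\,M^{-1/2}e^{-c\tau},\qquad
\nu:=\min\Big\{\sqrt{\log N},\ 1+\frac{\log N}{\log M}\Big\}.
\]
\end{theorem}
\begin{proof}
By taking $c$ small we may assume that $u:=N/\log M$ is large. Then
$\tau\leq\log M$ and $\nu\geq1$. The case $M=2$ is trivial, so let $M\geq3$.
Put $\Omega=[N]\times[n]$. For sign vectors
$\sigma^1,\ldots,\sigma^q\in\{\pm1\}^\Omega$ and $J\subseteq\Omega$, write
$\chi_J(j)=\prod_{\omega\in J}\sigma_\omega^j$. A bar denotes the average over
$j\in[q]$. We first find such vectors with $q\leq M$ and
\begin{equation}\label{bias}
|\overline{\chi_J}|\leq\beta|J|\quad\text{for all }J\neq\emptyset,
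\qquad\text{where }\beta\leq C\nu M^{-1/2}.
\end{equation}

For $q=M$, independent random signs and $\beta^2=6\log(Nn)/M$, Hoeffding's
inequality bounds the probability that some $J$ fails by
$\sum_{s\geq1}2(Nn)^{s-3s^2}<1$. Alternatively, let $q\in(M/2,M]$ be an odd prime
and $d=2\lceil\log(Nn)/\log q\rceil+2$. There are at least $q^d/(2d)\geq Nn$
monic irreducible polynomials of degree $d$ over $\mathbb F_q$, and they have no
roots in $\mathbb F_q$. Choose distinct ones $f_\omega$, $\omega\in\Omega$, and
let $\sigma_\omega^j$ be the quadratic character of $f_\omega(j)$. For a
nonconstant monic squarefree $f$, Weil's bound \cite[Theorem 5.41]{LN} says that
the sum of the quadratic character of $f(j)$ over $j\in\mathbb F_q$ has modulus
at most $(\deg f-1)\sqrt q$. So we may take $\beta=d/\sqrt q$. The better of the
two choices gives \eqref{bias}.

Next we remove the bias of small sets. Let $t=\lfloor\tau/16\rfloor$, let
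$\mathcal J$ be the family of nonempty subsets of $\Omega$ with at most $2t$
elements, and let $D=|\mathcal J|$. We claim that
\begin{equation}\label{small}
4t\beta D\leq1/2.
\end{equation}
This is clear for $t=0$. Otherwise $\tau/16\leq2t\leq\tau/8$, and since $u$ is
large,
\[
D\leq\Big(\frac{eNn}{2t}\Big)^{2t}\leq(16en\,u\log u)^{\tau/8}
\leq u^{\tau/4}=M^{1/4}.
\]
Moreover, $M=u^\tau\geq u^{16}$ is large and $N=u\log M\leq M^2$, so that
$\nu\leq3$. Hence $4t\beta D\leq CM^{-1/4}\log M\leq1/2$.

The matrix $\Gamma=(\overline{\chi_J\chi_{J'}})_{J,J'\in\mathcal J}$ has unit
diagonal, and its other entries have modulus at most $4t\beta$. By
\eqref{small}, the system $\Gamma a=(\overline{\chi_J})_{J\in\mathcal J}$ has a
solution with $\|a\|_\infty\leq4t\beta$, and thus $\|a\|_1\leq1/2$. Put
\[
f=1-\sum_{J\in\mathcal J}a_J\chi_J\geq\frac12,\qquad
\pi_j=\frac{f(j)}{q\bar f},
\]
where $f=1$ if $t=0$. Then $\sum_j\pi_j\chi_J(j)=0$ for $J\in\mathcal J$. For
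$|J|>2t$, \eqref{bias} gives
\[
\Big|\sum_j\pi_j\chi_J(j)\Big|
\leq2\big(\beta|J|+\tfrac12\beta(|J|+2t)\big)\leq4\beta|J|.
\]

Finally, fix $\Phi\in\R^{m,n}$ with normalized columns and
$\theta:=\Mi(\Phi)<1$. Let $B_i^j$ be $\Phi$ with its $p$th column multiplied by
$\sigma^j_{(i,p)}$ for each $p$. If $x$ and $y$ differ in $s$ sites, then the sum
in Lemma~\ref{lem:mix} equals $\sum_j\pi_j\chi_J(j)$, for a set with $|J|=2s$,
times a number of modulus at most $\theta^s$. It vanishes for $s\leq t$, and
otherwise its modulus is at most $8\beta s\theta^s\leq C\beta\theta^{t/2}$.
Therefore
\[
\mu(M,N)\leq C\beta\theta^{t/2}+Ce^{-c_1N}.
\]
For small $c$ we have $\theta^{t/2}\leq Ce^{-c\tau}$ and
$e^{-c_1N}\leq1/M\leq M^{-1/2}e^{-c\tau}$, which completes the proof.
\end{proof}

Together with Section~\ref{sec:low}, this gives the results stated in the
introduction.

\begin{corollary}\label{cor:main}
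Fix $n>m\geq2$, and let $M=M(N)$ and $N\to\infty$.
\begin{enumerate}
\item[(a)] If $M=o(\log N)$, then $\liminf\mu(M,N)\geq w^2$. If also $M\geq n^2$,
then $\mu(M,N)\to w^2$.
\item[(b)] We have $\mu(M,N)\to0$ if and only if $M/\log N\to\infty$.
\item[(c)] If $N^a\leq M\leq N^b$ with fixed $0<a\leq b$, then $\sqrt M\,\mu(M,N)$
stays between two positive constants that depend only on $m,n,a,b$.
\item[(d)] If $\log M/\log\log N\to\infty$ and $\log M=o(N)$, then
$\mu(M,N)=M^{-1/2+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the lower bounds we may assume $M\geq2$. Note that $L=N^{1/8-o(1)}$ if
$M=O(\log N)$.

For (a), take $r=\lceil\sqrt{M\log N}\rceil$ in \eqref{low1}. Then $M=o(r)$ and
$r=o(\log N)$, and the binomial coefficient is at most
$(e(1+r/M))^M=e^{o(r)}$. The first term on the right of \eqref{low1} is thus
$(w^2-o(1))^{2r}=N^{-o(1)}$, and $1/L$ is negligible against it. Taking roots
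gives the lower bound, and Theorem~\ref{thm:up1} gives the upper bound.

For (b), if $M/\log N\to\infty$, apply Theorem~\ref{thm:up2} with $\min\{M,N\}$
summands. Conversely, suppose that $M\leq b\log N$ for a fixed $b$ and
infinitely many $N$. Choose $a>0$ so small that $\kappa=w^4/(4e(1+b/a))$
satisfies $a\log(1/\kappa)<1/10$, and take $r=\lceil a\log N\rceil$. Since
$\binom{M+r-1}r\leq(e(1+M/r))^r$, for large such $N$ the bound \eqref{low1} gives
$\mu(M,N)^{2r}\geq\kappa^r-1/L\geq\kappa^r/2$. So $\mu(M,N)$ does not tend to zero.

Parts (c) and (d) follow from Theorems~\ref{thm:low2} and~\ref{thm:up2}. In (c)
both $\tau$ and $\nu$ are bounded, and in (d) both $\tau$ and $\log\nu$ are
$o(\log M)$.
\end{proof}

\begin{example}
Let $m=2$ and $n=3$, so that $w=1/2$. Three unit vectors at angles of $120^\circ$
form a matrix $\Phi$ with incoherence $1/2$, and $\mu(1,N)=1/2$. Let $B^j$ be
$\Phi$ with its $j$th column negated. With $B_i^j=B^j$ and $\pi_j=1/3$, the sums
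in Lemma~\ref{lem:mix} have modulus $1/6$ if $x$ and $y$ differ in one site, and
at most $1/4$ otherwise. Hence
\[
\lim_{N\to\infty}\mu(M,N)=\frac14\qquad\text{for every fixed }M\geq3.
\]
\end{example}

\begin{remark}\label{rem:JM}
The upper bound for sums in \cite[Section 4]{JM} is a fraction whose numerator is
at least the sum of the incoherences of the $M$ summands, and whose denominator
is positive and at most $M$. It is therefore at least $w$ whenever it applies. By
Corollary~\ref{cor:main}(a), suitable sums reach $w^2+o(1)$, and for
$M=o(\log N)$ no valid estimate can go below $w^2-o(1)$. If also $n\geq2m$, then
$w^{-2}\leq2m-1$. For large $N$ the criterion of \cite{DE} then certifies at most
$m$ nonzero entries, although the system has $m^N$ equations.
\end{remark}

The restricted isometry constants of sums were left open in \cite{JM}. For few
summands, our bounds determine their best value asymptotically.

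\begin{corollary}
Fix $n>m\geq2$ and $k\geq1$. If $n^2\leq M=o(\log N)$ and $N\to\infty$, then
$\delta_k(M,N)\to(k-1)w^2$.
\end{corollary}
\begin{proof}
Gershgorin's theorem gives $\delta_k(A)\leq(k-1)\Mi(A)$, so the upper bound
follows from Theorem~\ref{thm:up1}.

For the lower bound, fix $0<\eta<w^2/3$ and let $A\in\KK(M,N)$. The proof of
Theorem~\ref{thm:low1} provides a matrix $0\preceq T\preceq I$ with $\tr T\leq M$
and at least $L$ columns on which $\ip{v_y}{Tv_y}$ has average at least
$w^2-2/\sqrt L$. For large $N$, at least $\eta L=N^{1/8-o(1)}$ of them satisfy
$\ip{v_y}{Tv_y}\geq w^2-2\eta$. Colour a pair of these columns red if their inner
product is at least $w^2-3\eta$, blue if it is at most $-(w^2-3\eta)$, and grey
otherwise.

Choose an integer $s$ with $((w^2-2\eta)/(w^2-3\eta))^{2s}\geq2e(1+s)$, and put
$r=sM$. By Lemma~\ref{lem:test}, the size $D$ of a grey clique satisfies
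\[
\frac1D\geq\frac{(w^2-2\eta)^{2r}}{(e(1+s))^M}-(w^2-3\eta)^{2r}
\geq(w^2-3\eta)^{2r}.
\]
Thus $D\leq D_0$ for an integer $D_0=N^{o(1)}$. By the Erd\H{o}s--Szekeres bound
for Ramsey numbers \cite{ES}, any $\binom{D_0+4^k}{4^k}=N^{o(1)}$ of our columns
contain $4^k$ columns without a grey pair, and these contain a red or a blue
clique of size $k$. The unit vector with equal entries on this clique shows that
$\delta_k(A)\geq(k-1)(w^2-3\eta)$. Since $\eta$ was arbitrary, the claim follows.
\end{proof}

\section{Conclusion}
For many factors of a fixed size, summing Kronecker products lowers the
attainable mutual incoherence to the square of the Welch bound of the factors.
Going further takes at least of the order of $\log N$ summands, and polynomially
many summands give order $M^{-1/2}$. For general $M\leq e^{cN}$ our bounds still
differ by the factor $\nu\leq\sqrt{\log N}$ and by the constants, including the
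one in front of $\tau$. We have not optimized the dependence on $m,n$, and the
results do not address a small number of large factors.

\end{document}
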